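# Counting Role Objects in the Category-theoretical Semantics of the Description Logic $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The category-theoretical semantics of $\mathcal{ALC}$ recovers the interaction between existential and universal restrictions by adding auxiliary objects to a category of roles. We ask how many of them are needed to derive an arrow $C\to\bot$. If they have the form used in the original completeness proof, the worst case for inputs of size $n$ with a general TBox is $2^{\Theta(n)}$. If they may restrict a role to an arbitrary concept, one object per positively occurring existential restriction suffices, and this is optimal. In the latter setting, we compute the least number of objects in exponential time, and we determine the complexity of deciding whether $k$ objects suffice, for every fixed $k$, with and without a TBox. For $k\ge2$ the problem is ExpTime-complete even without a TBox and at role depth $k+1$, where set-theoretical unsatisfiability is in coNP.

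## 1 Introduction

Le Duc [1] reformulated the semantics of $\mathcal{ALC}$ with a category of concepts, a category of roles, and two functors $\mathsf{dom}$ and $\mathsf{cod}$ from roles to concepts. His completeness proof contains a step which the definitions of the constructors do not provide. To obtain $\exists R.D\sqcap\forall R.C\to\exists R.(D\sqcap C)$, it creates a new role object with domain $\exists R.D\sqcap\forall R.C$ [1, Lemma 8]. We call such objects *auxiliary*.

**Example 1.** To refute $\exists R.(A\sqcup B)\sqcap\neg\exists R.A\sqcap\neg\exists R.B$, create a role object $\rho\to R_{(\exists R.(A\sqcup B))}$ with domain $\exists R.(A\sqcup B)\sqcap\forall R.\neg A$. Its codomain has arrows to $A\sqcup B$ and $\neg A$, hence to $B$. Its domain therefore has an arrow to $\exists R.B$. We will see that no refutation avoids auxiliary objects, and that a disjunction of $e$ renamed copies of this concept needs exactly $e$ of them.

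The proof in [1] simulates a tableau, and may create a new auxiliary object for each application of the $\forall$-rule. How many are really needed? With objects of the above form, we show that exponentially many can be necessary. If $\forall R.C$ may be replaced by an arbitrary concept, linearly many always suffice.

Allowing at most $k$ of these more general objects gives a strict hierarchy of sublogics whose union is $\mathcal{ALC}$. Their decidability is not evident, because the concepts describing an auxiliary object have unbounded size and depth. We obtain the following completeness results for concept unsatisfiability.

| Auxiliary objects | Empty ontology | General ontology |
|---|---|---|
| $k=0$ | coNP | coNP |
| $k=1$ | PSpace | ExpTime |
| fixed $k\ge2$ | ExpTime | ExpTime |

For $k\ge2$, hardness holds without an ontology at role depth $k+1$, where full $\mathcal{ALC}$ is in coNP [4]. So weakening the categorical semantics can make reasoning harder, unless coNP equals ExpTime.

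Earlier work removes the interaction between $\exists$ and $\forall$ to obtain a PSpace upper bound [2], or replaces it with a weaker property [3]. To our knowledge, role objects have not been counted before. The closest result is by Hrubeš [5], who uses monotone circuits to prove exponential lower bounds on the number of distributivity axioms in modal proofs. His bound needs no ontology. Ours uses one, and has an exponent linear in the input size. Work on small DL proofs [6] bounds the size of the whole proof, which we leave unrestricted. The first row of the table is a routine adaptation of the small-model argument for monotone modal logic [7,8]. We also borrow neighbourhood models from that logic, and type elimination from Pratt [9].

Section 2 recalls the semantics, Section 3 proves the bounds on the number of objects, and Section 4 establishes the complexity results.

## 2 Syntax and category-theoretical semantics of $\mathcal{ALC}$

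Concepts are built from concept names, $\top$ and $\bot$ with $\neg,\sqcap,\sqcup,\exists R.$ and $\forall R.$, where $R$ is a role name. An ontology, or TBox, is a finite set of GCIs $E\sqsubseteq F$. An input consists of a concept $C_0$ and an ontology $\mathcal O$. Its *size* $n$ is the number of distinct subconcepts of $C_0$ and of the concepts $\neg E\sqcup F$ for $E\sqsubseteq F\in\mathcal O$. The word *unsatisfiable* refers to the usual set-theoretical semantics with respect to $\mathcal O$.

**Definition 1 (Ontology categories [1]).** The role objects are the role names, $R_\top$, $R_\bot$, and an object $R_{(\exists R.C)}$ for each concept object $\exists R.C$. The concept objects are built like concepts, with additional atoms $\mathsf{dom}(\rho)$ and $\mathsf{cod}(\rho)$ for role objects $\rho$. The arrows form the least preorders with the following properties.

- $\bot,R_\bot$ are initial and $\top,R_\top$ are terminal. The functors $\mathsf{dom},\mathsf{cod}$ preserve arrows and these objects. If $\mathsf{dom}(\rho)\to\bot$ or $\mathsf{cod}(\rho)\to\bot$, then $\rho\to R_\bot$.
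- $\sqcap$ is a product and distributes over the coproduct $\sqcup$. The object $\neg C$ is both the greatest $X$ with $C\sqcap X\to\bot$ and the least $X$ with $\top\to C\sqcup X$.
- $\top\to\neg E\sqcup F$ for each $E\sqsubseteq F\in\mathcal O$.
- The restrictions satisfy

$$R_{(\exists R.C)}\to R,\quad \mathsf{cod}(R_{(\exists R.C)})\to C,\quad \mathsf{dom}(R_{(\exists R.C)})\leftrightarrows\exists R.C\tag{1}$$
$$\rho\to R,\ \mathsf{cod}(\rho)\to C\ \Longrightarrow\ \mathsf{dom}(\rho)\to\exists R.C\tag{2}$$
$$\forall R.C\leftrightarrows\neg\exists R.\neg C\tag{3}$$
$$\rho\to R,\ \mathsf{dom}(\rho)\to\forall R.C\ \Longrightarrow\ \mathsf{cod}(\rho)\to C\tag{4}$$

Derivations are finite, so admitting all these objects amounts to choosing a sufficiently large ontology category in [1]. All Boolean laws hold, and by [1, Lemma 6],

$$\exists R.\bot\to\bot,\qquad C\to D\ \Longrightarrow\ \exists R.C\to\exists R.D.\tag{5}$$

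We can therefore treat $\forall R.C$ as an abbreviation of $\neg\exists R.\neg C$.

**Definition 2 (Auxiliary objects and rank).** For $\mathcal{ALC}$ concepts $D,X$, the *auxiliary object* $R[D,X]$ is a new role object with arrows

$$R[D,X]\to R_{(\exists R.D)},\qquad \mathsf{dom}(R[D,X])\leftrightarrows\exists R.D\sqcap X.\tag{6}$$

Its *base* is $\exists R.D$. It is *plain* if $X$ has the form $\forall R.C$. A family of auxiliary objects *refutes* $C_0$ if adding it to Definition 1 yields $C_0\to\bot$. The *rank* $\mathrm{rk}(C_0,\mathcal O)$ is the least size of such a family, or $\infty$ if there is none.

The auxiliary objects used in [1] are the plain ones.

## 3 Number of auxiliary role objects

A single auxiliary object can do the work of exponentially many plain ones.

**Lemma 1.** *Let $D,F_1,\dots,F_m$ be concepts. For $J\subseteq\{1,\dots,m\}$, put $G_J=D\sqcap\bigsqcap_{j\in J}\neg F_j$. One auxiliary object with base $\exists R.D$ yields all the arrows*

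$$\exists R.D\sqcap\bigsqcap_{j\in J}\neg\exists R.F_j\to\exists R.G_J.\tag{7}$$

*They can also be obtained from at most $2^m$ plain objects.*

*Proof.* Put $X_J=\neg\exists R.G_J\sqcap\bigsqcap_{j\in J}\neg\exists R.F_j$, $X=\bigsqcup_JX_J$ and $\rho=R[D,X]$. For $I\subseteq\{1,\dots,m\}$, let
$$K_I=D\sqcap\bigsqcap_{j\in I}F_j\sqcap\bigsqcap_{j\notin I}\neg F_j.$$
If $j\in I\cap J$ then $K_I\to F_j$, and if $I\cap J=\emptyset$ then $K_I\to G_J$. In both cases (5) gives $X_J\to\neg\exists R.K_I$. Hence $X\to\forall R.\neg K_I$, and (4) gives $\mathsf{cod}(\rho)\to\neg K_I$ for every $I$.

Since $\mathsf{cod}(\rho)\to D\to\bigsqcup_IK_I$, we obtain $\mathsf{cod}(\rho)\to\bot$. Thus $\exists R.D\sqcap X\to\bot$, which gives (7).

For the last claim, (4) and (2) show that $R[G_J,\forall R.\neg F_j]$ yields $\exists R.G_J\sqcap\neg\exists R.F_j\to\exists R.G_{J\cup\{j\}}$. Induction on $|J|$ uses one such object for each non-empty set. $\square$

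Lower bounds require models which support some auxiliary objects but not others.

**Definition 3 (Neighbourhood models).** Let $W$ be a non-empty set with an interpretation of the concept names. For each role name $R$, assign to each $w\in W$ a family of non-empty subsets of $W$, its *$R$-neighbourhoods*. Extensions $[C]$ are defined as usual for Boolean constructors, and $w\in[\exists R.C]$ iff some $R$-neighbourhood of $w$ is contained in $[C]$. We call $v$ an *$R$-successor* of $w$ if $\{v\}$ is an $R$-neighbourhood of $w$.

This structure is a *model* if it satisfies $\mathcal O$ and every member of an $R$-neighbourhood is an $R$-successor of some element. A model *supports* $R[D,X]$ if every element of $d=[\exists R.D\sqcap X]$ has an $R$-neighbourhood contained in
$$c=\{v\in[D]\mid v\text{ is an $R$-successor of an element of }d\}.$$

For a finite set $\mathcal D$ of existential restrictions, a *$\mathcal D$-model* is a model satisfying the *witness condition*: if $\exists R.D\in\mathcal D$ and $w\in[\exists R.D]$, then $w$ has an $R$-successor in $[D]$.

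Note that $w\in[\forall R.C]$ iff every $R$-neighbourhood of $w$ meets $[C]$. A $\mathcal D$-model supports every auxiliary object whose base is in $\mathcal D$.

**Lemma 2.** *If a model supports every member of a family refuting $C_0$, then $[C_0]=\emptyset$.*

*Proof.* Interpret role objects as triples of sets ordered componentwise, with $\mathsf{dom}$ and $\mathsf{cod}$ as the second and third projections. Interpret $R_\bot$ as $(\emptyset,\emptyset,\emptyset)$ and $R_\top$ as $(\mathbf R\cup\{*\},W,W)$, where $\mathbf R$ is the set of role names. Interpret $R[D,X]$ as $(\{R\},d,c)$, or as the empty triple if $d=\emptyset$.

Treat $R_{(\exists R.C)}$ as $R[C,\top]$ and $R$ as $R[\top,\top]$. These are always supported, since members of neighbourhoods are successors.

In each triple $(\{R\},d,c)$, every element of $d$ has an $R$-neighbourhood inside $c$. This gives (2) and $c\ne\emptyset$. Every element of $c$ is an $R$-successor of an element of $d$, which gives (4). The other properties of Definition 1 and (6) are immediate. Hence every derived arrow is an inclusion. $\square$

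**Definition 4 (Stable sets of types).** A finite set $\Sigma$ of concepts is *closed* if it is closed under subconcepts, contains $C_0$ and each $\neg E\sqcup F$ with $E\sqsubseteq F\in\mathcal O$, and contains $\exists R.\bot$ whenever it contains some $\exists R.E$. The least closed set $\Sigma_0$ has $O(n)$ elements.

A *$\Sigma$-type* is a subset of $\Sigma$ which respects the Boolean constructors, contains the concepts $\neg E\sqcup F$ of the GCIs, and contains no $\exists R.\bot$. Write $s\rhd_Rt$ if $F\in t$ implies $\exists R.F\in s$ for all $\exists R.F\in\Sigma$. For a set $T$ of types, put
$$\mathrm{ran}_R(T)=\{t\in T\mid s\rhd_Rt\text{ for some }s\in T\}.$$
For $\mathcal D\subseteq\Sigma$, the set $T$ is *$\mathcal D$-stable* if each $s\in T$ satisfies:

- **(S1)** If $\exists R.E\in s$ and $\exists R.F\in\Sigma\setminus s$, then some $t\in\mathrm{ran}_R(T)$ contains $E$ but not $F$.
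- **(S2)** If $\exists R.D\in s\cap\mathcal D$, then $s\rhd_Rt$ for some $t\in T$ containing $D$.

**Lemma 3.** *Let $\mathcal D$ be a set of existential restrictions in a closed set $\Sigma$. The following are equivalent.*

1. *$C_0$ is refuted by a family with one object for each base in $\mathcal D$.*
2. *$C_0$ is refuted by a family whose bases lie in $\mathcal D$.*
3. *$[C_0]=\emptyset$ in every $\mathcal D$-model.*
4. *No $\mathcal D$-stable set has a type containing $C_0$.*

*Proof.* "$1\Rightarrow2$" is trivial, and "$2\Rightarrow3$" follows from Lemma 2.

"$3\Rightarrow4$". For $T$ satisfying (S1), define a structure $\mathcal N(T)$ on $T$ in which each type has the concept names it contains. The $R$-neighbourhoods of $s$ are the sets $\{t\}$ with $s\rhd_Rt$, and the sets $\{t\in\mathrm{ran}_R(T)\mid E\in t\}$ with $\exists R.E\in s$. The latter are non-empty by (S1) with $F=\bot$.

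By induction, $s\in[G]$ iff $G\in s$, for $G\in\Sigma$. Indeed, if $\exists R.F\in s$, a neighbourhood of the second kind lies in $[F]$. If $\exists R.F\notin s$, none of the first kind does by the definition of $\rhd_R$, and none of the second kind does by (S1). So $\mathcal N(T)$ is a model, and (S2) makes it a $\mathcal D$-model.

"$4\Rightarrow1$". For each $\exists R.D\in\mathcal D$, add the object of Lemma 1, taking for the $F_j$ all fillers of restrictions $\exists R.F\in\Sigma$. Let $\bar s$ be the conjunction of the members of a type $s$ and the negations of the other members of $\Sigma$. Put $T=\{s\mid\bar s\not\to\bot\}$. Boolean reasoning gives $\top\to\bigsqcup_{s\in T}\bar s$, so it suffices to show that $T$ is $\mathcal D$-stable.

Suppose that (S1) fails for $s,R,E,F$, and put $\rho=R_{(\exists R.E)}$. Let $t\in T\setminus\mathrm{ran}_R(T)$. Each $u\in T$ omits some $\exists R.G\in\Sigma$ with $G\in t$, so $\bar u\to\neg\exists R.\bar t$ by (5). Hence $\top\to\forall R.\neg\bar t$, and $\mathsf{cod}(\rho)\to\neg\bar t$ by (4). Also $\mathsf{cod}(\rho)\to E$, and each type in $\mathrm{ran}_R(T)$ containing $E$ contains $F$. Thus $\mathsf{cod}(\rho)\to F$. Now (2) gives $\exists R.E\to\exists R.F$, and so $\bar s\to\bot$, a contradiction.

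For (S2), take $J=\{j\mid\exists R.F_j\notin s\}$. By (7), $\bar s\to\exists R.G_J$, so $G_J\not\to\bot$. Hence some $t\in T$ contains $D$ and no $F_j$ with $j\in J$. This means that $s\rhd_Rt$. $\square$

When these conditions hold, we say that $\mathcal D$ *refutes* $C_0$. The rank is the least size of such a set.

We will build $\mathcal D$-models by disjoint unions and by *adjoining* an element whose neighbourhoods consist of old elements. Neither operation changes the concepts satisfied by old elements. Adjoining preserves $\mathcal D$-models if the new element satisfies the GCIs and the witness condition, and the members of its neighbourhoods are successors. An element $v$ can be made a successor by adjoining an element with no concept names and the sole neighbourhood $\{v\}$, provided that this element satisfies the GCIs. For $\mathcal O=\emptyset$ we do so without mention.

**Theorem 1 (Linear bound).** *Let $e$ be the number of distinct existential restrictions occurring positively, that is, under an even number of negations, in $C_0$ or in some $\neg E\sqcup F$ with $E\sqsubseteq F\in\mathcal O$. If $C_0$ is unsatisfiable then $\mathrm{rk}(C_0,\mathcal O)\le e$, and otherwise the rank is infinite. For each $e\ge1$, the bound is attained with $\mathcal O=\emptyset$.*

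*Proof.* An ordinary model, with singleton neighbourhoods, is a $\mathcal D$-model for every $\mathcal D$. So satisfiable concepts have infinite rank.

Let $\mathcal D$ consist of the $e$ restrictions, and let $T$ be a non-empty $\mathcal D$-stable set. View $T$ with the relations $\rhd_R$ as an ordinary interpretation. By simultaneous induction, a positively occurring concept in $s$ holds at $s$, and a negatively occurring concept outside $s$ fails at $s$. The existential cases use (S2) and the definition of $\rhd_R$, respectively. So this interpretation satisfies $\mathcal O$, and $C_0$ is satisfiable if a type of $T$ contains it. Lemma 3 gives the bound.

For optimality, take
$$C_0=\bigsqcup_{j=1}^e\big(\exists R.(A_j\sqcup B_j)\sqcap\neg\exists R.A_j\sqcap\neg\exists R.B_j\big).$$
Let $L$ be the model with no neighbourhoods and one element for each valuation of these names. Let $N_j$ be the extension of $A_j\sqcup B_j$ in $L$. If $|\mathcal D|<e$, some $N_j$ differs from the extension in $L$ of every filler in $\mathcal D$.

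Adjoin $w$ with $R$-neighbourhoods $N_j$ and all $\{v\}$ with $v\in L\setminus N_j$. Then $w\in[C_0]$. If $\exists R.D\in\mathcal D$ and $N_j\subseteq[D]$, then $[D]$ meets $L\setminus N_j$, so $w$ satisfies the witness condition. Hence $\mathcal D$ does not refute $C_0$. $\square$

The situation is different for plain objects.

**Theorem 2 (Plain objects).** *Every unsatisfiable input of size $n$ is refuted by $2^{O(n)}$ plain objects. For every $m\ge1$, there is an input $(P,\mathcal O_m)$ of size $O(m)$ and rank at most $1$ for which every refuting family of plain objects has more than $(2^{m/2}-2m-2)/3$ members.*

The difficulty is that auxiliary objects can mention arbitrarily deep concepts. The next lemma lets us fix the truth values of such concepts in advance. It will also give decidability in Section 4.

**Lemma 4.** *Let $\pi:\mathcal B\to V$ be a surjection of finite sets, and let $\Gamma$ be a monotone operator on subsets of $\mathcal B$, with greatest fixed point $\nu\Gamma$. There are representatives $\hat v\in\pi^{-1}(v)$ such that, for every $S\subseteq\mathcal B$,*
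$$S\subseteq\Gamma\big(S\cup\{\hat v\mid v\in\pi(S)\}\big)\ \Longrightarrow\ S\subseteq\nu\Gamma.$$

*Proof.* The sets $U_0=\mathcal B$ and $U_{j+1}=\Gamma(U_j)$ decrease to $\nu\Gamma$. Choose $\hat v$ to belong to every $U_j$ which meets $\pi^{-1}(v)$. If $S\subseteq U_j$, then $\hat v\in U_j$ for all $v\in\pi(S)$, so the hypothesis gives $S\subseteq U_{j+1}$. $\square$

For a tuple $\mathbf X$ of concepts, let $\mathbf X(w)$ be the string of its truth values at $w$. Put
$$\mathsf{copy}_R(\mathbf X,\mathbf Y)=\bigsqcap_i\big((X_i\sqcap\forall R.Y_i)\sqcup(\neg X_i\sqcap\forall R.\neg Y_i)\big).$$
If this concept holds at $w$, then $\mathbf Y(v)=\mathbf X(w)$ for every $R$-successor $v$ of $w$.

**Proof of Theorem 2.** The upper bound in Theorem 1 uses auxiliary objects only through (7). By Lemma 1, $2^{O(n)}$ plain objects can replace them.

For the lower bound, let $\mathcal O_m$ describe a binary counter with bits $B_i$ and carries $K_i$:
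$$K_1\equiv P,\qquad K_{i+1}\equiv K_i\sqcap B_i\quad(1\le i\le m),$$
$$P\sqsubseteq\neg K_{m+1}\sqcap\exists R.P\sqcap\mathsf{copy}_R(\mathbf B',\mathbf B).$$
Here $B_i'$ is the exclusive disjunction of $B_i$ and $K_i$. In a $\{\exists R.P\}$-model, each element of $[P]$ has a successor in $[P]$ with a larger counter value. So $[P]=\emptyset$, and the rank is at most $1$.

Consider $q\le(2^{m/2}-2m-2)/3$ plain objects $R[D_j,\forall R.C_j]$. We construct a model supporting them with $[P]\ne\emptyset$. It will have only $R$-neighbourhoods, so objects on other roles are supported too. Let $\mathcal O'$ extend $\mathcal O_m$ by the GCIs
$$\exists R.D_j\sqcap\forall R.C_j\sqsubseteq\exists R.(D_j\sqcap C_j).$$
Let $\mathcal F$ consist of $\bot$, $P$, and all $\neg B_i$, $\neg\neg B_i$, $D_j$, $\neg C_j$ and $D_j\sqcap C_j$. It contains the fillers of the outermost existential restrictions of $\mathcal O'$, and $p=|\mathcal F|$ satisfies $p^2\le2^m$.

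Take a closed set $\Sigma$ for $(P,\mathcal O')$. Let $\mathcal B$ be the set of types containing $P$ and no existential restriction on a role other than $R$. Let $\pi$ map a type to its counter value in $V=\{0,\dots,2^m-2\}$. It is onto, as shown by the types of all but the last element of the ordinary counting path $0,1,\dots,2^m-1$.

Let $\Gamma(U)$ consist of those $s\in\mathcal B$ such that, whenever $\exists R.E\in s$ and $\exists R.F\in\Sigma\setminus s$, some $t\in U$ contains $E$ but not $F$. Choose representatives $\hat y$ by Lemma 4. For $h\in V$, put
$$I_h=\{(E,F)\in\mathcal F^2\mid E\in\hat y\text{ and }F\notin\hat y\text{ for some }y\le h\}.$$
These sets increase with $h$, and $1\le|I_h|\le p^2-p<|V|$. Hence $I_h=I_{h+1}$ for some $h$ with $h+1\in V$.

For $y\le h$, define $\tilde y\subseteq\Sigma$ as follows. It has the concept names of $\hat y$, respects the Boolean constructors, and contains no existential restriction on other roles. It contains $\exists R.F$ iff there is $E\in\mathcal F\cap\widehat{y+1}$ such that every $\hat z$ with $z\le h$ which contains $E$ also contains $F$.

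For $F\in\mathcal F$, we have $\exists R.F\in\tilde y$ iff $F\in\widehat{y+1}$. From right to left, take $E=F$. From left to right, a failure would put $(E,F)$ in $I_{h+1}\setminus I_h$. So $\tilde y$ evaluates the GCIs of $\mathcal O'$ as if its only successor were $\widehat{y+1}$, and therefore $\tilde y\in\mathcal B$.

Suppose $\exists R.G\in\tilde y$ by means of $E$, and $\exists R.F\in\Sigma\setminus\tilde y$. Then some $\hat z$ with $z\le h$ contains $E$, hence $G$, but not $F$. Thus $\tilde y\in\Gamma(\{\hat z\mid z\le h\})$. By Lemma 4, $T=\nu\Gamma$ is non-empty.

Define a structure on $T\times\mathbb N$. The element $(s,0)$ has the concept names of $s$, and a neighbourhood $\{(t,0)\mid E\in t\in T\}$ for each $\exists R.E\in s$. The element $(s,i+1)$ has no concept names and the sole neighbourhood $\{(s,i)\}$. As in Lemma 3, $(s,0)\in[G]$ iff $G\in s$, for $G\in\Sigma$. The other elements satisfy $\mathcal O'$ directly. So this is a model of $\mathcal O'$ with $[P]\neq\emptyset$.

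Finally, if $(s,i)\in[D_j\sqcap C_j]$, then $(s,i+1)\in[\exists R.D_j\sqcap\forall R.C_j]$. The set $c$ of Definition 3 therefore contains $[D_j\sqcap C_j]$, and the added GCI shows that $R[D_j,\forall R.C_j]$ is supported. Lemma 2 concludes the proof. $\square$

## 4 Reasoning with a bounded number of auxiliary role objects

We return to arbitrary auxiliary objects.

**Theorem 3 (Complexity).** *The rank is computable in exponential time. For fixed $k$, deciding whether $\mathrm{rk}(C_0,\mathcal O)\le k$ is*

1. *coNP-complete for $k=0$, with or without an ontology;*
2. *ExpTime-complete for $k=1$, and PSpace-complete if moreover $\mathcal O=\emptyset$;*
3. *ExpTime-complete for $k\ge2$, even if $\mathcal O=\emptyset$ and $C_0$ has two role names and role depth $k+1$.*

*This holds whether inputs are written as strings or with shared subconcepts.*

**Theorem 4 (Inapproximability).** *There is $\varepsilon>0$ such that, for inputs with $n$ distinct subconcepts written with sharing, it is ExpTime-hard to distinguish rank at most $2$ from rank greater than $2+\varepsilon n$. This holds even if $\mathcal O=\emptyset$ and $C_0$ is known to be unsatisfiable.*

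For the upper bounds, we first replace the unknown bases by sets of $\Sigma_0$-types.

**Definition 5 (Markings).** A *marking* $\mathbf M$ of length $k$ consists of role names $R_1,\dots,R_k$ and sets $M_1,\dots,M_k$ of $\Sigma_0$-types. There are two kinds of *tests* on a set $T$ of $\Sigma_0$-types.

- For $\exists R.E,\exists R.F\in\Sigma_0$, the test $(\exists R.E,F)$ is *active* in $T$ if each $t\in\mathrm{ran}_R(T)$ containing $E$ contains $F$. A type $s$ *passes* it if $\exists R.E\notin s$ or $\exists R.F\in s$.
- For $\exists R_i.E\in\Sigma_0$, the test $(\exists R_i.E,i)$ is *active* in $T$ if each $t\in\mathrm{ran}_{R_i}(T)$ containing $E$ lies in $M_i$. A type $s$ *passes* it in $T$ if $\exists R_i.E\notin s$ or $s\rhd_{R_i}t$ for some $t\in T\cap M_i$.

The set $T$ is *$\mathbf M$-stable* if its members pass in $T$ all tests active in $T$. The marking *refutes* $C_0$ if no $\mathbf M$-stable set has a type containing $C_0$.

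For tests of the first kind, stability is exactly (S1). Activity is preserved when $T$ shrinks, and passing is preserved when $T$ grows.

**Lemma 5.** *$\mathrm{rk}(C_0,\mathcal O)\le k$ iff some marking of length $k$ refutes $C_0$.*

*Proof.* In both directions, $\mathcal D=\{\exists R_i.D_i\mid 1\le i\le k\}$, the set $\Sigma\supseteq\mathcal D$ is closed, and $\pi(s)=s\cap\Sigma_0$. The map $\pi$ sends the $\Sigma$-types onto the $\Sigma_0$-types and preserves $\rhd_R$.

"$\Longleftarrow$". Put $D_i=\bigsqcup_{t\in M_i}\bar t$. It suffices to show that $\pi(T)$ is $\mathbf M$-stable whenever $T$ is $\mathcal D$-stable. It inherits (S1). Suppose $(\exists R_i.E,i)$ is active in $\pi(T)$ and $\exists R_i.E\in s\in T$. Each type in $\mathrm{ran}_{R_i}(T)$ containing $E$ then contains $D_i$. By (S1), $\exists R_i.D_i\in s$, and (S2) supplies the required successor.

"$\Longrightarrow$". Let $\mathcal D$ refute $C_0$, padded with restrictions $\exists R.\bot$ if necessary. Let $\Gamma(U)$ be the set of $\Sigma$-types satisfying (S1) and (S2) with $U$ in place of $T$. Then $\nu\Gamma$ is $\mathcal D$-stable, so none of its types contains $C_0$. Choose representatives $\hat t$ by Lemma 4, and put $M_i=\{t\mid D_i\in\hat t\}$.

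Let $T$ be $\mathbf M$-stable. For $s\in T$, define $\tilde s\subseteq\Sigma$ to have the concept names of $s$, to respect the Boolean constructors, and to contain $\exists R.F$ iff $s$ has an $R$-neighbourhood $N$ in $\mathcal N(T)$ with $F\in\hat t$ for all $t\in N$. The proof of Lemma 3 shows that $\tilde s$ is a type with $\pi(\tilde s)=s$. Moreover, $s\rhd_Rt$ implies $\tilde s\rhd_R\hat t$ for $s,t\in T$. We check that $\tilde s\in\Gamma(\{\tilde t,\hat t\mid t\in T\})$.

For (S1), let $N$ witness $\exists R.E\in\tilde s$, and let $\exists R.F\in\Sigma\setminus\tilde s$. Some $t\in N$ has $E\in\hat t$ and $F\notin\hat t$. There is $u\in T$ with $u\rhd_Rt$, and then $\tilde u\rhd_R\hat t$.

For (S2), let $N$ witness $\exists R_i.D_i\in\tilde s$, so that $N\subseteq M_i$. Either $N=\{t\}$ with $s\rhd_{R_i}t$, or $N$ comes from some $\exists R_i.E\in s$ and the test $(\exists R_i.E,i)$ is active. In both cases $s\rhd_{R_i}t$ for some $t\in T\cap M_i$. Then $\tilde s\rhd_{R_i}\hat t$ and $D_i\in\hat t$.

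By Lemma 4, $\tilde s\in\nu\Gamma$, and hence $C_0\notin s$. $\square$

There are doubly exponentially many markings. We avoid enumerating them by fixing the order in which tests become active.

**Lemma 6.** *The rank is computable in time $2^{O(n^2\log n)}$.*

*Proof.* A *schedule* is a sequence $\tau_1,\dots,\tau_p$ of distinct tests. Let $T_l(\mathbf M)$ be the greatest set whose members pass $\tau_1,\dots,\tau_l$ in that set. It is computed by type elimination, decreases with $l$, and increases with $\mathbf M$. Call $\mathbf M$ *successful* for the schedule if each $\tau_l$ is active in $T_{l-1}(\mathbf M)$ and no type of $T_p(\mathbf M)$ contains $C_0$.

A marking refutes $C_0$ iff it is successful for some schedule. Indeed, suppose it is successful and $T$ is $\mathbf M$-stable. If $T\subseteq T_{l-1}(\mathbf M)$, then $\tau_1,\dots,\tau_l$ are active in $T$, so $T\subseteq T_l(\mathbf M)$. Hence $T\subseteq T_p(\mathbf M)$. Conversely, keep appending an unused test which is active in the current set. When none remains, that set is $\mathbf M$-stable.

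Now fix the roles and a schedule, and define a monotone operator on markings by
$$\Phi(\mathbf M)_i=\bigcup_{\tau_l=(\exists R_i.E,i)}\{t\in\mathrm{ran}_{R_i}(T_{l-1}(\mathbf M))\mid E\in t\}.$$
The tests of the second kind are active when required iff $\Phi(\mathbf M)\subseteq\mathbf M$. The other conditions for success are preserved when $\mathbf M$ shrinks. So if any marking is successful, the least fixed point $\mathbf M^*$ of $\Phi$ is successful. It can be computed and checked in time $2^{O(n)}$.

By Theorem 1 we need only consider $k=O(n)$. Roles outside the input give no tests and can be ignored. There are then $O(n^2)$ tests, and $2^{O(n^2\log n)}$ choices of roles and schedules. $\square$

**Lemma 7.** *Deciding whether $\mathrm{rk}(C_0,\emptyset)\le1$ is in PSpace.*

*Proof.* We may replace $\mathrm{ran}_R(T)$ by $T$ in Definition 5. Stable sets remain stable after this change. Conversely, let $T$ be the greatest stable set in the new sense, let $t\in T$, and let $R$ be a role name. Since $\mathcal O=\emptyset$, there is a type $s$ whose existential restrictions are exactly the $\exists R.F\in\Sigma_0$ with $F\in t$. It satisfies $s\rhd_Rt$ and passes all tests active in $T$, so $s\in T$. Hence $\mathrm{ran}_R(T)=T$, and $T$ is stable in the original sense.

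The proof of Lemma 6 applies unchanged to the new definition. We enumerate roles $R_1$ and schedules. It then suffices to decide $s\in T_l(M^*)$ in polynomial space.

Write $\rhd$ for $\rhd_{R_1}$. A type is *$l$-valid* if it passes the tests of the first kind among $\tau_1,\dots,\tau_l$. It is *$l$-free* if, in addition, it contains no $\exists R_1.E$ with $(\exists R_1.E,1)$ among them. Then $s\in T_l(M)$ iff there is a $\rhd$-path of $l$-valid types from $s$ which lies in $M$ after its first element, and which is infinite or ends in an $l$-free type.

Let $\lambda(t)$ be the least $l$ such that $\tau_{l+1}=(\exists R_1.E,1)$ for some $E\in t$, or $\infty$ if there is none. Then
$$\Phi(M)=\{t\mid\lambda(t)<\infty,\ t\in T_{\lambda(t)}(M)\}.$$
Let $\mathcal P$ be the least set which contains $(s,l)$ whenever $s$ is $l$-valid and one of the following holds.

- **(a)** $s$ is $l$-free.
- **(b)** $s\rhd t$ for some $t$ with $\lambda(t)<\infty$ and $(t,\max(l,\lambda(t)))\in\mathcal P$.
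- **(c)** For some $l'\le l$, we have $(s,l')\in\mathcal P$, and $s$ lies on a cycle of $l$-valid types $v$ with $\lambda(v)\le l$, each of which is $\lambda(v)$-free or has $\lambda(v)\le l'$.

We claim that $(s,l)\in\mathcal P$ iff $s\in T_l(M^*)$.

"$\Longrightarrow$". Case (a) is clear. In case (b), $t\in T_l(M^*)\cap M^*$. In case (c), any $v\in T_{l'}(M^*)$ on the cycle lies in $T_{\lambda(v)}(M^*)$, hence in $M^*$. Its predecessor on the cycle therefore lies in $T_{l'}(M^*)$. Going backwards from $s$, the whole cycle lies in $M^*$, and it provides the required path.

"$\Longleftarrow$". Put $M^j=\Phi^j(\emptyset)$, and assume that $(t,\lambda(t))\in\mathcal P$ for all $t\in M^j$. We show that $s\in T_l(M^j)$ implies $(s,l)\in\mathcal P$. This also gives the assumption for $j+1$.

Take a witnessing path $s=s_0,s_1,\dots$. If $\lambda(s_i)>l$ for some $i\ge1$, apply (b) backwards from the first such $s_i$. Otherwise, it suffices by (b) to find $v$ on the path with $(v,l)\in\mathcal P$. For a finite path, use (a). An infinite path contains a cycle inside $M^j$. If every $v$ on this cycle is $\lambda(v)$-free, use (c) with $l'=0$, noting that every type is $0$-free. If not, choose among the exceptions a type $v$ with largest $\lambda(v)$, and use (c) with $l'=\lambda(v)$.

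Each rule has at most one premise in $\mathcal P$, and its other conditions are decidable in polynomial space. Membership in $\mathcal P$ is thus a reachability problem, which is in PSpace by Savitch's theorem. $\square$

For the lower bounds we use succinct path systems. An instance consists of propositional formulas $\alpha(x)$ and $\varphi(x,y,z)$ over bit strings of a common length, with $\alpha$ satisfiable, and a string $g$. Let $\mathrm{Der}$ be the least set containing the solutions of $\alpha$, and containing $x$ whenever $\varphi(x,y,z)$ holds with $y,z\in\mathrm{Der}$.

Deciding whether $g\in\mathrm{Der}$ is ExpTime-hard. Indeed, alternating polynomial space equals ExpTime [10], and we can let strings encode configurations, with $\alpha$ describing the accepting ones and $\varphi$ the moves. With a single premise $y$, the same encoding gives PSpace-hardness.

We use concept names $A,A',P$ and tuples of names $\mathbf B,\mathbf Y,\mathbf Z$. Let $\delta$ and $\gamma$ be propositional formulas defining $\mathrm{Der}$ and $\{g\}$. The formula $\delta$ occurs only in refutations, so its size is irrelevant. Put
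$$E_0=A\sqcup A',\qquad\mathsf{out}_R=\forall R.\neg A\sqcap\forall R.\neg A'.$$
Let $a,a'$ be elements without neighbourhoods, where $a$ has only the name $A$, and $a'$ has exactly the names $A'$, $B_i$ and $Z_i$. The set $\{a,a'\}$ meets the filler of every universal restriction in the concepts $H$ and $H'$ below. So a neighbourhood containing both elements never violates these restrictions.

For the first reduction, put
$$H=\varphi(\mathbf B,\mathbf Y,\mathbf Z)\sqcap\mathsf{copy}_R(\mathbf Y,\mathbf B)\sqcap\mathsf{copy}_S(\mathbf Z,\mathbf B)\sqcap\mathsf{out}_R\sqcap\mathsf{out}_S,$$
$$E_{j+1}=E_0\sqcup\alpha(\mathbf B)\sqcup(H\sqcap\exists R.E_j\sqcap\exists S.E_j),\qquad C^m=E_m\sqcap\neg E_0\sqcap\gamma(\mathbf B).$$

**Lemma 8.** *If $g\notin\mathrm{Der}$, then $\mathrm{rk}(C^m,\emptyset)\le2$. If $g\in\mathrm{Der}$, then $\mathrm{rk}(C^m,\emptyset)\ge m$. For systems with a single premise, omitting the conjuncts involving $S$ gives the same statement with $1$ in place of $2$.*

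*Proof.* Let $g\notin\mathrm{Der}$. Put $D=E_0\sqcup\delta(\mathbf B)$, and consider a $\{\exists R.D,\exists S.D\}$-model. We show $[E_j]\subseteq[D]$ by induction. An element $w$ of $[H\sqcap\exists R.E_j\sqcap\exists S.E_j]$ has an $R$-successor and an $S$-successor in $[D]$. They lie outside $[E_0]$, so $\mathbf Y(w),\mathbf Z(w)\in\mathrm{Der}$, and hence $\mathbf B(w)\in\mathrm{Der}$. The other disjuncts of $E_{j+1}$ are immediate. Thus $[C^m]=\emptyset$.

Now let $g\in\mathrm{Der}$, and let $\mathcal D$ refute $C^m$. Write $E\preceq F$ if $[E]\subseteq[F]$ in all $\mathcal D$-models. By monotonicity, $E_0\preceq E_1\preceq\cdots$. We claim that for each $j<m$, some filler $D$ in $\mathcal D$ satisfies $E_j\preceq D$ and $E_{j+1}\not\preceq D$. These fillers are necessarily distinct, so $|\mathcal D|\ge m$ follows.

Suppose that the claim fails for $j$. By disjoint union, take a $\mathcal D$-model containing $a$, $a'$ and, for each filler $D$ with $E_j\not\preceq D$, an element of $[E_j]\setminus[D]$. Let $N\subseteq[E_j]$ be the set of these elements. For any filler $D$ in $\mathcal D$, the inclusion $N\subseteq[D]$ implies $E_j\preceq D$, and therefore $E_{j+1}\preceq D$.

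Along a derivation of $g$, we adjoin elements $w_x\in[E_{j+1}\sqcap\neg E_0]$ with $\mathbf B(w_x)=x$. If $\alpha(x)$ holds, $w_x$ has no neighbourhoods. If $x$ is derived from $y,z$, give $w_x$ the values $(\mathbf B,\mathbf Y,\mathbf Z)=(x,y,z)$, the $R$-neighbourhoods $N,\{w_y\}$, and the $S$-neighbourhoods $N,\{w_z\}$. It satisfies $H\sqcap\exists R.E_j\sqcap\exists S.E_j$. It also satisfies the witness condition, because $N\subseteq[D]$ implies $w_y,w_z\in[D]$. Finally $w_g\in[C^m]$, a contradiction.

With a single premise, delete $S$ and $z$ throughout. $\square$

With only one auxiliary object, the second premise must be checked in another way. We use a GCI to assign it to a predecessor. Put $U_i=(P\sqcap Z_i)\sqcup(\neg P\sqcap B_i)$ and
$$H'=\exists R.E_0\sqcap\mathsf{out}_R\sqcap\Big(\big(P\sqcap\mathsf{copy}_R(\mathbf Y,\mathbf U)\big)\sqcup\big(\neg P\sqcap\forall R.(P\sqcup A)\sqcap\mathsf{copy}_R(\mathbf{BZ},\mathbf{BZ})\big)\Big),$$
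$$G=(\neg P\sqcap\alpha(\mathbf B))\sqcup\big(H'\sqcap(\neg P\sqcup\varphi(\mathbf B,\mathbf Y,\mathbf Z))\big),$$
$$C'=(G\sqcap\neg P\sqcap\gamma(\mathbf B))\sqcup(\exists R.G\sqcap\forall R.A\sqcap\forall R.\neg A).$$

**Lemma 9.** *$\mathrm{rk}(C',\{\exists R.P\sqsubseteq H'\})\le1$ iff $g\notin\mathrm{Der}$.*

*Proof.* "$\Longleftarrow$". Put $D=E_0\sqcup(\delta(\mathbf B)\sqcap\delta(\mathbf U))$, and consider a $\{\exists R.D\}$-model. Every $w\in[H']$ has a successor in $[D]\setminus[E_0]$. Hence $\mathbf Y(w)\in\mathrm{Der}$ if $w\in[P]$, and $\mathbf B(w),\mathbf Z(w)\in\mathrm{Der}$ otherwise. In particular, elements of $[G\sqcap\neg P]$ have their $\mathbf B$-value in $\mathrm{Der}$ and lie in $[D]$. So the first disjunct of $C'$ is empty.

Let $v\in[G\sqcap P]$ be a successor of $w$. The GCI gives $w\in[H']$, so $\mathbf Z(v)$ equals $\mathbf Y(w)$ if $w\in[P]$, and $\mathbf Z(w)$ otherwise. In both cases $\mathbf Z(v)\in\mathrm{Der}$. Since $v$ satisfies $H'$ and $\varphi$, we also get $\mathbf Y(v)\in\mathrm{Der}$ and $\mathbf B(v)\in\mathrm{Der}$.

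Thus all successors in $[G]$ lie in $[D]$. Members of neighbourhoods are successors, so $[\exists R.G]\subseteq[\exists R.D]$. An element of the second disjunct of $C'$ would then have a successor in $[A\sqcap\neg A]$, which is impossible.

"$\Longrightarrow$". Let $\mathcal D$ refute $C'$, with $|\mathcal D|\le1$. Let $D$ be the filler of its member on $R$, or $\bot$ if there is none. All elements adjoined below have only $R$-neighbourhoods. The GCI allows any element outside $[P]$ to be made a successor.

First, in every $\mathcal D$-model, each successor $v\in[G]$ lies in $[D]$. Otherwise, adjoin two elements $b,b'\in[\neg P\sqcap\alpha(\mathbf B)]$ without neighbourhoods, exactly one of them in $[A]$, and make them successors. Then adjoin an element whose only neighbourhood is $\{v,b,b'\}$. It satisfies the second disjunct of $C'$, but neither $\exists R.P$ nor $\exists R.D$. This contradicts the choice of $\mathcal D$.

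Suppose $g\in\mathrm{Der}$. Start with $a,a'$, made into successors. Along a derivation of $g$, we adjoin $f_x\in[G\sqcap\neg P\sqcap\neg E_0]$ with $\mathbf B(f_x)=x$. Each $f_x$ can be made a successor, so it lies in $[D]$. If $\alpha(x)$ holds, $f_x$ has no neighbourhoods. If $x$ is derived from $y,z$, adjoin in turn the following elements, with all unspecified names false:

1. $r\in[P]$, with $(\mathbf B,\mathbf Y,\mathbf Z)=(x,y,z)$ and neighbourhoods $\{a,a'\},\{f_y\}$;
2. $u\in[P]$, with $\mathbf Y=z$ and neighbourhoods $\{a,a'\},\{f_z\},\{r\}$;
3. $f_x\notin[P]$, with $(\mathbf B,\mathbf Z)=(x,z)$ and neighbourhoods $\{a,a'\},\{r\}$.

All three satisfy $H'$, hence the GCI. The witness condition holds at $r$ and $u$ because $f_y,f_z\in[D]$. After step 2, $r$ is a successor in $[G]$, so $r\in[D]$, and the condition holds at $f_x$ too. Finally $f_g\in[C']$, a contradiction. $\square$

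**Proof of Theorem 3.** For $k=0$, hardness comes from propositional unsatisfiability. For membership, take a set of $\Sigma_0$-types satisfying (S1), one of which contains $C_0$. Keep that type. For each pair $\exists R.E,\exists R.F\in\Sigma_0$, also keep one witness for (S1), if there is one, and one of its predecessors. These $O(n^2)$ types still satisfy (S1), and they certify that the rank is positive.

Lemmas 6 and 7 give the other upper bounds. For $k=1$, hardness follows from Lemma 9 and from the single-premise case of Lemma 8 with $m=2$. For $k\ge2$, use Lemma 8 with $m=k+1$. For fixed $m$, the concept $C^m$ has role depth $m$ and polynomial length as a string. $\square$

**Proof of Theorem 4.** For a path system of length $\ell$, take $m=\ell+3$. Then $C^m$ has $O(\ell)$ distinct subconcepts, and Lemma 8 gives the gap.

In an ordinary interpretation, induction shows that the $\mathbf B$-value of an element of $E_j\sqcap\neg E_0$ has a derivation of height less than $j$. We may let the encoded machine start by running a binary counter as long as its input. Then, for all but finitely many inputs, $g$ has no derivation of height less than $m$, and $C^m$ is unsatisfiable. $\square$

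## 5 Conclusion and Future Work

Auxiliary role objects are necessary for the completeness of the category-theoretical semantics of $\mathcal{ALC}$. With general ontologies, the worst-case number is exponential for plain objects and linear for arbitrary ones. Bounding the number of arbitrary objects gives a strict hierarchy of decidable sublogics, and we have determined the complexity of each level. The rank does not measure the length of a refutation, since the domains used in Lemma 1 have exponential size.

We leave two questions about plain objects open: the complexity of computing their least number, and whether a $2^{\Omega(n)}$ lower bound holds for the empty ontology.
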